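\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Stability of Neural Networks\\ on Manifolds to Relative Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Manifold neural networks (MNNs) are limit models for graph neural networks on large graphs. Wang, Ruiz and Ribeiro showed that MNNs built from frequency ratio threshold filters are stable when the Laplace-Beltrami operator undergoes a relative perturbation. The known proof pairs eigenvalues by the minimax principle and applies the Davis-Kahan theorem to each of $M$ groups of eigenvalues. We give a short proof that uses neither result. We round the frequency response to a step function and write down one operator, close to the identity, that intertwines the two rounded filters. This treats all groups at once and yields the original inequality with $M$ replaced by $\min(M,2)$. Finally, we show that self-adjointness of the perturbed operator, which the original statement leaves implicit, cannot be dropped, and we prove a version that holds without it.
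\end{abstract}

\noindent\textbf{Index Terms:} Manifold neural networks, stability analysis, relative perturbations, spectral filters

\section{Introduction}\label{sec:intro}

A graph neural network (GNN) alternates spectral filters with pointwise nonlinearities, and it is called stable if a small change of the graph has a small effect on its output \cite{gama}. To obtain guarantees that do not deteriorate as the graph grows, Wang, Ruiz and Ribeiro \cite{source} replace the graph Laplacian by the Laplace-Beltrami operator $\cL$ of a manifold. Their main theorem says that the output of the resulting manifold neural network (MNN) moves by $O(\|\bE\|)$ when $\cL$ becomes $\cL'=\cL+\bE\cL$, provided that its filters are nearly constant on each of $M$ well separated groups of eigenvalues.

The theorem is stated in \cite{source} without proof. The only proof we know of is the one given for its journal version \cite{journal}. That proof matches the eigenvalues of $\cL$ and $\cL'$ through the minimax principle, splits the filter error into eigenvalue and eigenspace terms for each group, and controls the eigenspace terms with the Davis-Kahan theorem. Summing over the groups produces a factor $M$.

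In this paper we prove the theorem without matching eigenvalues or estimating individual eigenspaces. We round a filter on $\cL$ and on $\cL'$ to operators $G$ and $G'$ that are constant on each group. An average $T$ of the unitaries $\cL'^{\,\iu t}\cL^{-\iu t}$ is close to the identity and satisfies $G'T=TG$, so $G'$ is close to $G$ (Proposition \ref{prop:step}). The theorem follows with its original constants, and the growth in $M$ disappears (Theorem \ref{thm:main}). The argument does not need $\bE$ to be symmetric. If both $\bE$ and $\cL'$ are symmetric, even the averaging can be skipped (Remark \ref{rem:symmetric}).

The ingredients are classical. Averaging unitary groups against a kernel adapted to a spectral gap is the method of Bhatia, Davis and McIntosh \cite{bdm}, and the kernel we use is Bohman's \cite{bohman}. Subspace estimates for relative gaps appear in \cite{li,gv}, and residual bounds such as Proposition \ref{prop:near} are standard in relative perturbation theory \cite{ipsen}. The passage from filters to networks is the recursion of Gama, Bruna and Ribeiro \cite{gama}, also used in \cite{journal}. Other related work treats absolute perturbations of MNNs \cite{absolute}, perturbations of the points from which a geometric graph is built \cite{netto}, and perturbation bounds for functions of operators under smoothness conditions in place of spectral gaps \cite{levie,ap}.

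Section \ref{sec:prelim} fixes notation. Section \ref{sec:stability} contains the theorem and its complete proof. Section \ref{sec:oblique}, which that proof does not use, examines the self-adjointness hypothesis. Section \ref{sec:conclusions} concludes.

\section{Preliminary definitions}\label{sec:prelim}

We recall the setting of \cite{source} and one textbook fact about positive operators.

\subsection{Manifolds and manifold signals}

Let $\cM$ be a compact smooth manifold embedded in $\mathbb{R}^N$. Signals are elements of $L^2(\cM)$. When estimating linear operators we use complex scalars, which does not change their norms. The Laplace-Beltrami operator $\cL=-\operatorname{div}\nabla$ is self-adjoint and has an orthonormal eigenbasis $\phi_n$ with eigenvalues $\lambda_1\le\lambda_2\le\cdots$ tending to infinity. As in \cite{source}, we take $\lambda_1>0$.\footnote{A zero eigenvalue is harmless in Section \ref{sec:stability}. The self-adjoint operator $\cL'=\cL+\bE\cL$ vanishes on $\ker\cL$ and preserves its orthogonal complement. Filters on $\cL$ and $\cL'$ therefore agree on $\ker\cL$, and only need to be compared on the complement.}

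We use the fact that \emph{the logarithm is operator monotone}. If $R$ and $S$ are self-adjoint and $cI\le R\le S$ as quadratic forms for some $c>0$, then $\ip{(\log R)u}{u}\le\ip{(\log S)u}{u}$ on the form domain of $S$. Indeed, inversion reverses order \cite[Ch.~VI, \S2]{kato}, so $(S+s)^{-1}\le(R+s)^{-1}$ for $s\ge0$, and $\log x=\int_0^\infty\big(\frac1{1+s}-\frac1{x+s}\big)ds$.

\subsection{Manifold convolutions and manifold neural networks}

A bounded frequency response $h:\mathbb{R}\to\mathbb{R}$ defines the filter
\begin{equation}\label{eqn:filter}
\bh(\cL)f=\sum_{n}h(\lambda_n)\ip{f}{\phi_n}\phi_n .
\end{equation}
An MNN with $L$ layers and activation $\sigma$ computes the features
\begin{equation}\label{eqn:mnn}
f_l^p=\sigma\Big(\sum_{q=1}^{F_{l-1}}\bh_l^{pq}(\cL)f_{l-1}^q\Big),\qquad 1\le p\le F_l,\quad 1\le l\le L .
\end{equation}
When $F_0=F_L=1$, the input is $f=f_0^1$ and the output is $\bPhi(\bH,\cL,f)=f_L^1$, where $\bH$ stands for the collection of frequency responses.

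\section{Stability of Manifold Neural Networks}\label{sec:stability}

We compare the network on $\cL$ with the same network on a perturbed operator.

\begin{definition}[Relative perturbations]\label{def:perturbation}
A relative perturbation of $\cL$ of size $\epsilon$ is an operator $\cL'=\cL+\bE\cL$, with the same domain as $\cL$, where $\|\bE\|=\epsilon$.
\end{definition}

Formula \eqref{eqn:filter} applies to $\cL'$ only if $\cL'$ is self-adjoint with an orthonormal eigenbasis. This is implicit in \cite{source}, and the minimax and Davis-Kahan arguments of \cite{journal} rely on it. We assume it throughout this section and write $\cL'\psi_m=\mu_m\psi_m$. In \cite{source} the operator $\bE$ is also required to be symmetric, a restriction we do not impose.

\subsection{Frequency ratio threshold (FRT) filters}

All we need to know about the perturbed eigenvalues is that each lies near some unperturbed one.

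\begin{proposition}\label{prop:near}
For each $m$ there is an eigenvalue $\nu_m$ of $\cL$ such that $|\mu_m-\nu_m|\le\epsilon\nu_m$.
\end{proposition}
\begin{proof}
Since $(\mu_m-\cL)\psi_m=\bE\cL\psi_m$, Parseval's identity gives
\[
\sum_n(\mu_m-\lambda_n)^2|\ip{\psi_m}{\phi_n}|^2\le\sum_n\epsilon^2\lambda_n^2|\ip{\psi_m}{\phi_n}|^2 .
\]
Hence $|\mu_m-\lambda_n|>\epsilon\lambda_n$ cannot hold for every $n$.
\end{proof}

Fix one such $\nu_m$ for each $m$. Repetitions are allowed. The next two definitions come from \cite{source}.

\begin{definition}[$\gamma$-separated spectrum]\label{def:separated}
Let $\gamma>0$. A partition of the spectrum of $\cL$ into groups $\Lambda_1,\dots,\Lambda_M$ is $\gamma$-separated if $|\lambda/\nu-1|>\gamma$ whenever $\lambda$ and $\nu$ belong to different groups.
\end{definition}

\begin{definition}[$\gamma$-FRT filter]\label{def:frt}
Given such a partition, a filter is $\gamma$-FRT with tolerance $\Delta$ if $|h(\lambda)-h(\nu)|\le\Delta$ whenever $\lambda$ and $\nu$ belong to the same group.
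\end{definition}

If $\lambda<\nu$ belong to different groups, then $\lambda<(1-\gamma)\nu$. In particular, $M\ge2$ forces $\gamma<1$. The main step of the proof concerns responses that are exactly constant on each group.

\begin{proposition}\label{prop:step}
Let $g$ take a constant value in $[-1,1]$ on each group of a $\gamma$-separated partition. Define
\[
G\phi_n=g(\lambda_n)\phi_n,\qquad G'\psi_m=g(\nu_m)\psi_m .
\]
Then $\|G'-G\|\le3\pi\epsilon/\gamma$, and $G'=G$ if $M=1$.
\end{proposition}
\begin{proof}
If $M=1$, both operators are the same multiple of $I$. If $\epsilon>\gamma/3$, the bound follows from $\|G\|,\|G'\|\le1$. So let $3\epsilon\le\gamma<1$, and put
\[
\theta=-\log(1-\epsilon),\qquad \delta=-\log(1-\gamma),\qquad w=\delta-\theta .
\]
Convexity gives $\theta/\delta\le\epsilon/\gamma\le1/3$, so $\theta/w\le3\epsilon/(2\gamma)$. On the logarithmic scale, different groups are more than $\delta$ apart, and each $\mu_m>0$ is within $\theta$ of $\nu_m$. Therefore
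\begin{equation}\label{eqn:gap}
g(\nu_m)\ne g(\lambda_n)\quad\Longrightarrow\quad|\log\mu_m-\log\lambda_n|\ge w .
\end{equation}

\emph{The unitaries $U_t=\cL'^{\,\iu t}\cL^{-\iu t}$ move slowly.} From $(1-\epsilon)\|\cL u\|\le\|\cL'u\|\le(1+\epsilon)\|\cL u\|$ we get $e^{-2\theta}\cL^2\le\cL'^2\le e^{2\theta}\cL^2$ as forms. Taking logarithms, the symmetric operator $Z=\log\cL'-\log\cL$ satisfies $-\theta\le Z\le\theta$ on the domain of $\cL$, so $\|Z\|\le\theta$. For $u$ in this domain, $\frac{d}{dt}U_tu=\iu\,\cL'^{\,\iu t}Z\cL^{-\iu t}u$. Hence
\begin{equation}\label{eqn:slow}
\|U_t-I\|\le\theta|t| .
\end{equation}

\emph{Their average intertwines $G$ and $G'$.} Let $\chi(x)=\sqrt{2/w}\,\cos(\pi x/w)$ for $|x|\le w/2$ and $\chi(x)=0$ elsewhere, and let $\rho(t)=\frac1{2\pi}\big|\int\chi(x)e^{-\iu tx}dx\big|^2$. By Plancherel's theorem, $\rho$ is a probability density with second moment $\|\chi'\|^2=(\pi/w)^2$, and $\int\rho(t)e^{\iu tx}dt=\int\chi(y+x)\chi(y)\,dy$ vanishes for $|x|\ge w$. Define $Tu=\int\rho(t)U_tu\,dt$. By \eqref{eqn:slow} and Cauchy-Schwarz, $\|I-T\|\le\pi\theta/w$. By \eqref{eqn:gap}, the matrix entry
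\[
\ip{T\phi_n}{\psi_m}=\ip{\phi_n}{\psi_m}\int\rho(t)\,e^{\iu t(\log\mu_m-\log\lambda_n)}\,dt
\]
is zero unless $g(\nu_m)=g(\lambda_n)$. Thus $G'T=TG$, and
\[
\|G'-G\|=\|G'(I-T)-(I-T)G\|\le2\pi\theta/w\le3\pi\epsilon/\gamma.\qedhere
\]
\end{proof}

\subsection{Manifold Neural Network Stability}

The assumptions on the filters and on the activation are those of \cite{source}.

\begin{assumption}\label{ass:filter}
Every frequency response satisfies $|h|<1$ and is $B$-integral Lipschitz, meaning that
\[
|h(a)-h(b)|\le\frac{2B|a-b|}{a+b}\qquad\text{whenever }a+b>0 .
\]
\end{assumption}

\begin{assumption}\label{ass:activation}
The activation satisfies $\sigma(0)=0$ and $|\sigma(a)-\sigma(b)|\le|a-b|$.
\end{assumption}

Inequality \eqref{eqn:main} below is \cite[Theorem~1]{source}. The condition $\epsilon<2$ is implicit there in the denominator $2-\epsilon$, and it holds automatically when $M\ge2$.

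\begin{theorem}[Neural network stability]\label{thm:main}
Let $\cL'$ be a self-adjoint relative perturbation of $\cL$ of size $\epsilon\le\gamma$, with $\epsilon<2$. Consider an MNN \eqref{eqn:mnn} with $F_0=F_L=1$ and $F_1=\dots=F_{L-1}=F$ that satisfies Assumptions \ref{ass:filter} and \ref{ass:activation}. Suppose that its filters are $\gamma$-FRT, for a partition into $M$ groups, with tolerance $\Delta=\pi\epsilon/(\gamma-\epsilon+\gamma\epsilon)$. Then for every signal $f$,
\begin{equation}\label{eqn:main}
\|\bPhi(\bH,\cL,f)-\bPhi(\bH,\cL',f)\|\le LF^{L-1}\left(\frac{2M\pi}{\gamma-\epsilon+\gamma\epsilon}+\frac{2B}{2-\epsilon}\right)\epsilon\|f\| .
\end{equation}
Moreover, $M$ can be replaced by $\min(M,2)$ in \eqref{eqn:main}.
\end{theorem}
\begin{proof}
\emph{One filter.} Put $\eta=2B\epsilon/(2-\epsilon)$. Since $|\mu_m-\nu_m|\le\epsilon\nu_m$ and $\mu_m+\nu_m\ge(2-\epsilon)\nu_m$, Assumption \ref{ass:filter} gives $|h(\mu_m)-h(\nu_m)|\le\eta$. On each group, let $g$ be the midpoint between the infimum and the supremum of $h$ over that group. Then $|h-g|\le\Delta/2$ on the spectrum of $\cL$, so
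\begin{equation}\label{eqn:round}
\|\bh(\cL)-G\|\le\Delta/2,\qquad\|\bh(\cL')-G'\|\le\Delta/2+\eta .
\end{equation}
If $M=1$, then $G'=G$. If $M\ge2$, then $\gamma<1$, so $\Delta\ge\pi\epsilon/\gamma$ and Proposition \ref{prop:step} gives $\|G'-G\|\le3\Delta$. In both cases
\begin{equation}\label{eqn:onefilter}
\|\bh(\cL)-\bh(\cL')\|\le C:=2\min(M,2)\,\Delta+\eta .
\end{equation}

\emph{The layers.} Let $\tilde f_l^p$ be the features computed with $\cL'$, and set $a_l=\sum_p\|\tilde f_l^p\|$ and $b_l=\sum_p\|f_l^p-\tilde f_l^p\|$. Write
\[
\bh(\cL)u-\bh(\cL')\tilde u=\bh(\cL)(u-\tilde u)+(\bh(\cL)-\bh(\cL'))\tilde u .
\]
All filters have norm at most $1$, so Assumption \ref{ass:activation} and \eqref{eqn:onefilter} give
\begin{equation}\label{eqn:layers}
a_l\le F_l\,a_{l-1},\qquad b_l\le F_l\,(b_{l-1}+Ca_{l-1}).
\end{equation}
Starting from $a_0=\|f\|$ and $b_0=0$, induction yields $b_l\le l\,F_1\cdots F_l\,C\|f\|$. The case $l=L$ is the claim.
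\end{proof}

The trade-off between stability and discriminability described in \cite{source} remains, since the bound grows as $\gamma$ decreases or $B$ increases. However, resolving many groups costs no more than resolving two.

\begin{remark}[Symmetric $\bE$]\label{rem:symmetric}
If $\bE$ is symmetric as well, as in \cite{source}, then \eqref{eqn:onefilter} needs neither proposition. The symmetry of $\bE\cL$ and of $\bE$ gives $\lambda_n\ip{\bE\phi_n}{\phi_k}=\lambda_k\ip{\bE\phi_n}{\phi_k}$, so $\bE$ preserves each eigenspace of $\cL$. We can then choose the $\phi_n$ so that $\cL'\phi_n=(1+e_n)\lambda_n\phi_n$ with $|e_n|\le\epsilon$, and Assumption \ref{ass:filter} gives $\|\bh(\cL)-\bh(\cL')\|\le\eta$. This shortcut works only because the eigenfunctions do not move. Theorem \ref{thm:main} also covers perturbations that move them, such as $\cL'=\cL+V$ for any symmetric $V$ with $\|Vu\|\le\epsilon\|\cL u\|$ on the domain of $\cL$, where $\epsilon<1$.
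\end{remark}

\section{Perturbations that are not self-adjoint}\label{sec:oblique}

One might read \cite{source} as allowing any symmetric $\bE$, even when $\cL'$ is not self-adjoint. Filters on $\cL'$ then need a definition other than \eqref{eqn:filter}, and for $\epsilon<1$ there is a natural one. The operator $\cL'$ has a compact inverse and is self-adjoint for the inner product $\ip{u}{v}_*=(1+\epsilon)\ip{(I+\bE)^{-1}u}{v}$, whose norm satisfies
\[
\|u\|\le\|u\|_*\le\kappa\|u\|,\qquad\kappa=\sqrt{(1+\epsilon)/(1-\epsilon)} .
\]
We take a $*$-orthonormal eigenbasis $\psi_m$ and set $\bh(\cL')\psi_m=h(\mu_m)\psi_m$. Under this reading the unrestricted statement is false.

\begin{proposition}\label{prop:counter}
On every $\cM$ there are a symmetric $\bE$ with $\epsilon<1$ and an MNN that satisfy all hypotheses of Theorem \ref{thm:main} except self-adjointness of $\cL'$, and for which \eqref{eqn:main} fails.
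\end{proposition}
\begin{proof}
Choose an eigenvalue $\lambda_n=r^2\lambda_1$ with $r\ge30$. In the plane with basis $\phi_1,\phi_n$, let $v=(1,r)/\sqrt{1+r^2}$ and $u=(r,-1)/\sqrt{1+r^2}$. Take $\bE=-\epsilon vv^{\top}$, $\gamma=\epsilon$, $M=L=1$, $\sigma(a)=a$ and $h(\lambda)=|\lambda|/(\lambda_1+|\lambda|)$. Assumption \ref{ass:filter} holds with $B=1/2$, and the FRT condition holds because $\Delta=\pi/\epsilon>1$. As $\epsilon\uparrow1$, the right side of \eqref{eqn:main} tends to $(2\pi+1)\|f\|$.

The plane is invariant under $\cL'$. On it, $\cL'$ tends to the rank one matrix $A=u(\cL u)^{\top}$, which has norm $r\lambda_1$ and trace $\tau=2r^2\lambda_1/(1+r^2)<2\lambda_1$. Hence $\bh(\cL')=\cL'(\lambda_1+\cL')^{-1}$ tends there to $A/(\lambda_1+\tau)$, whose norm exceeds $r/3\ge10$. For $\epsilon$ near $1$ we get $\|\bh(\cL')-\bh(\cL)\|>9>2\pi+1$.
\end{proof}

The bound survives for small $\epsilon$ when the groups consist of consecutive eigenvalues, as they do in the construction of \cite{source}. Here we replace the averaging by the elementary argument for a single spectral gap that goes back to Davis and Kahan \cite{dk}.

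\begin{theorem}\label{thm:oblique}
In Theorem \ref{thm:main}, replace self-adjointness of $\cL'$ by the conditions that $\bE$ is symmetric, $\epsilon<1$, and each group consists of consecutive eigenvalues. Then \eqref{eqn:main} holds with its right side multiplied by $\kappa^L$. If $\gamma\le1$ and $L\epsilon\le1/2$, then \eqref{eqn:main} holds unchanged.
\end{theorem}
\begin{proof}
Proposition \ref{prop:near} holds with the same proof, and we define $G$ and $G'$ as before. For an operator $X$, let $N(X)=\sup_{\|u\|=1}\|Xu\|_*$, so that $\|X\|\le N(X)\le\kappa\|X\|$. Multiplying $X$ on the left by an operator diagonal in $(\psi_m)$, or on the right by one diagonal in $(\phi_n)$, multiplies $N(X)$ by at most the supremum of the moduli of the diagonal entries.

We claim that $\|G'-G\|\le2(M-1)\kappa\Delta$. This is clear if $M=1$, so let $M\ge2$. Then $\Delta\ge\pi\epsilon/\gamma$ and $\|G'-G\|\le2\kappa$, so we may assume $\epsilon\le\gamma/2$. Let $a<b$ be adjacent eigenvalues in different groups, so that $a/b<1-\gamma$. Let $P$ and $P'$ be the diagonal projections onto the $\phi_n$ with $\lambda_n\le a$ and onto the $\psi_m$ with $\nu_m\le a$. Then $P'-P=Y-X$, where $Y=P'(I-P)$ and $X=(I-P')P$. From $\cL'=(I+\bE)\cL$,
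\[
Y=(\cL'P')\,Y\,\cL^{-1}(I-P)-P'\bE(I-P),\qquad X=\cL'^{-1}(I-P')\,(X+\bE)\,\cL P .
\]
Consequently
\[
N(Y)\le(1+\epsilon)(1-\gamma)N(Y)+\kappa\epsilon,\qquad N(X)\le\frac{1-\gamma}{1-\epsilon}\,\big(N(X)+\kappa\epsilon\big).
\]
These give $N(Y)\le\kappa\Delta/\pi$ and $N(X)\le\kappa\epsilon/(\gamma-\epsilon)\le2\kappa\Delta/\pi$, so $\|P'-P\|\le\kappa\Delta$. The operator $G'-G$ is a sum of $M-1$ such differences, weighted by the jumps of $g$, which have modulus at most $2$. This proves the claim.

The second bound in \eqref{eqn:round} and the first in \eqref{eqn:layers} each acquire a factor $\kappa$, and we can take $C=\kappa((2M-1)\Delta+\eta)$. Put $K=\kappa^L$ and $\beta=L((2M-1)\Delta+\eta)$. The recursion gives $b_L\le K\beta F^{L-1}\|f\|$, which proves the first assertion.

Both outputs have norm at most $KF^{L-1}\|f\|$, so the factor $K\beta$ can be replaced by $K\min(\beta,2)\le\beta+2(K-1)$. If $L\epsilon\le1/2$, convexity gives $K=e^{L\operatorname{artanh}\epsilon}\le3^{L\epsilon}\le1+\frac32L\epsilon$. If also $\gamma\le1$, then $\Delta\ge\pi\epsilon$, and so $\beta+2(K-1)\le\beta+L\Delta=L(2M\Delta+\eta)$. This is \eqref{eqn:main}.
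\end{proof}

The condition $L\epsilon\le1/2$ excludes little. If it fails and $\gamma\le1$, the right side of \eqref{eqn:main} is at least $\pi F^{L-1}\|f\|$, while the unperturbed output has norm at most $F^{L-1}\|f\|$.

\section{Conclusions}\label{sec:conclusions}

We proved the stability theorem of Wang, Ruiz and Ribeiro by rounding each filter to a step function and intertwining the two rounded filters with one averaged operator. The tools are the monotonicity of the logarithm and Plancherel's theorem. The proof allows arbitrary separated partitions, does not need a symmetric $\bE$, and gives a bound that does not grow with the number of groups. Without self-adjointness of the perturbed operator the inequality can fail, but it persists for small symmetric $\bE$ and groups of consecutive eigenvalues.

\end{document}
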